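\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cX{{\cal X}}
\def\Diag{{\rm Diag}}
\def\tr{{\rm Tr}}
\def\epso{{\epsilon_o}}
\def\epsc{{\epsilon_c}}
\def\amin{{\alpha_{\min}}}
\def\amax{{\alpha_{\max}}}
\def\arho{{\alpha_{\rho}}}
\def\brho{{\beta_{\rho}}}
\def\lmin{{\lambda_{\min}}}
\def\lmax{{\lambda_{\max}}}

\title{A Short Termination Proof for an Adaptive First-Order Method\\
in Sparse Inverse Covariance Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Lu's adaptive spectral projected gradient (ASPG) method for sparse
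inverse covariance selection. We give a short, self-contained proof of his
theorem that the method finds primal and dual solutions of any prescribed
accuracy in finitely many iterations. The duality gap is a sum over matrix
entries, and whenever the stopping test fails, a single entry forces a fixed
amount of progress. The proof needs no optimal solution, saddle point, strong
duality, accumulation point or Lipschitz estimate. The algorithm, its parameters
and the hypothesis are unchanged. We also cover the penalty framework that
enforces known zeros.
\end{abstract}

\section{Introduction}\label{intro}

Two components of a Gaussian vector are independent given the others exactly when
the corresponding entry of the inverse covariance matrix vanishes. To find such
entries from a sample covariance matrix $\Sigma\succeq0$, d'Aspremont et
al.\ \cite{ABE} and Yuan and Lin \cite{YL} maximized the log-likelihood less an
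$l_1$ penalty. (See Subsection \ref{notation} for notation.) Lu \cite{Lu10}
allowed a symmetric set $\Omega$ of off-diagonal zeros to be prescribed, which
leads to
\begin{equation}\label{constrained}
\max_{X\succ0}\ \Big\{f(X):=\log\det X-\langle\Sigma,X\rangle
-\sum_{(i,j)\notin\Omega}\rho_{ij}|X_{ij}|:\ X_{ij}=0,\ \forall(i,j)\in\Omega\Big\},
\end{equation}
where $\rho_{ij}=\rho_{ji}\ge0$. By placing increasing weights $\rho_{ij}$ on
$\Omega$, he reduced \eqref{constrained} to a sequence of problems
\begin{equation}\label{penalized}
\max_{X\succ0}\ \Big\{f_\rho(X):=\log\det X-\langle\Sigma,X\rangle
-\sum_{i,j}\rho_{ij}|X_{ij}|\Big\}.
\end{equation}
His ASPG method for \eqref{penalized} applies the nonmonotone spectral projected
gradient (SPG) method of Birgin et al.\ \cite{BMR} to a dual problem, while
adjusting a bound on the eigenvalues of $X$.

The main theorem of \cite{Lu10}, Theorem 2.9 in the arXiv version, says that the
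ASPG method reaches any prescribed primal and dual accuracy in finitely many inner
iterations. The proof there has three parts. First, an optimal solution is shown
to exist, and its eigenvalues are bounded with the help of a saddle point.
Second, \cite[Theorem 2.4]{BMR} is invoked to show that all accumulation points
of the SPG iterates are optimal. Third, convergence is transferred from the dual
to the primal by strong duality and the subsequence argument of
\cite[Theorem 2.4]{Lu09}.

The closest later work known to us is that of Nakagaki et al.\ \cite{NFKY},
Namchaisiri et al.\ \cite{NLY} and Namchaisiri and Yamashita \cite{NY}. They
analyze related dual SPG methods for more general log-determinant problems
directly, and their scheme (see \cite[Lemmas 3.5--3.7]{NLY}) could be adapted to
Lu's method. It bounds the step length from below by combining a Lipschitz
estimate for the gradient, Taylor's formula, the variational inequality of the
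projection and the upper safeguard on the spectral step. It then shows that the
search directions tend to zero along a subsequence, compares them with the
unit-step projected gradient using monotonicity properties from \cite{HZ}, and
estimates the duality gap in terms of the latter.

In this paper we go from the duality gap to the progress of the line search with
no measure of stationarity in between. If the gap is large, then so is the
contribution of one matrix entry. The projection either clips that entry or leaves
it alone, and in both cases the directional derivative is bounded away from zero.
Continuity of the gradient is then enough to control the line search. Thus the
Lipschitz estimate, Taylor's formula, the general projection inequalities and the
upper safeguard all drop out. We also observe that Lu's lower eigenvalue bound can
be deleted from the definition of the dual function without changing it. Hence
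weak duality alone certifies the output, and the first and third parts of the
original proof become unnecessary.

Several ingredients are borrowed, although we prove each of them. The estimate
\eqref{upper}, the penalty argument and the reduction of ASPG to SPG follow
\cite{Lu10}, and \eqref{formula} is a simplified form of \cite[(30)]{Lu09}. The
identity \eqref{gap} is an instance of the known equality of the Frank--Wolfe and
Fenchel gaps \cite[Appendix D]{LJSP}. The use of uniform continuity in a line
search is classical \cite[Chapter 14]{OR}. Counting one fixed decrease per memory
length is a standard way to handle the rule of Grippo et al.\ \cite{GLL}; see
\cite{CST,NLY}. Our contribution is the shorter route through these ingredients.

Subsection \ref{notation} fixes notation. In Section \ref{methods} we prove all
three theorems of \cite{Lu10}: its Theorems 2.5, 2.8 and 2.9 are our Theorems
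\ref{thm-frame}, \ref{thm-spg} and \ref{thm-aspg}. Section \ref{concl} contains
closing comments.

\subsection{Notation}\label{notation}

We work in the space $\cS^n$ of real symmetric matrices of order $n$, with inner
product $\langle X,Y\rangle=\tr(XY)$, Frobenius norm $\|\cdot\|_F$, spectral norm
$\|\cdot\|$ and semidefinite order $\preceq$. The eigenvalues of $X$ are
$\lambda_i(X)$, the extreme ones being $\lmin(X)$ and $\lmax(X)$. The entrywise
product is $X*Y$, and $\Diag(\rho)$ is the diagonal part of $\rho=(\rho_{ij})$.
For a vector $v$, the absolute value $|v|$ is taken entrywise. A feasible point
of a problem is \emph{$\epso$-optimal} if its objective value is within $\epso$
of the optimal value, understood as a supremum or an infimum.

\section{Termination of the adaptive first-order method}\label{methods}

Subsection \ref{framework} treats the reduction of \eqref{constrained} to
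\eqref{penalized}, and Subsection \ref{special} treats the method for
\eqref{penalized}.

\subsection{Algorithm framework}\label{framework}

Our only hypothesis is the one made in \cite{Lu10}.

\begin{assumption}
$a:=\lmin(\Sigma+\Diag(\rho))>0$.
\end{assumption}

The function $h(t):=\log t-at$ takes its maximum $\bar h:=-1-\log a$ at $t=1/a$,
and decreases strictly to $-\infty$ on $[1/a,\infty)$. Since $\Omega$ contains no
diagonal pair, every $X\succ0$ satisfies
\begin{equation}\label{upper}
\begin{aligned}
f_\rho(X)\ \le\ f(X)\ &\le\ \log\det X-\langle\Sigma+\Diag(\rho),X\rangle\\
&\le\ \sum_i h(\lambda_i(X))\ \le\ (n-1)\bar h+h(\lmax(X))\ \le\ n\bar h.
\end{aligned}
\end{equation}
Let $f^*$ and $f^*_\rho$ be the optimal values of \eqref{constrained} and
\eqref{penalized}. As $f=f_\rho$ on the feasible set of \eqref{constrained}, we
have $f(I)\le f^*\le f^*_\rho\le n\bar h$.

\begin{definition}
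A matrix $X\succ0$ is $(\epso,\epsc)$-optimal for \eqref{constrained} if
$f(X)\ge f^*-\epso$ and $|X_{ij}|\le\epsc$ for all $(i,j)\in\Omega$.
\end{definition}

\noindent{\bf The framework GSICS of \cite{Lu10}:}\\
The inputs are $\epso,\epsc>0$, $r_\rho>1$ and symmetric initial weights
$\rho_{ij}=\rho^0_{ij}>0$ on $\Omega$.
\begin{itemize}
\item[1)] By any method, compute an $\epso$-optimal $X$ for \eqref{penalized}.
\item[2)] Stop if $|X_{ij}|\le\epsc$ on $\Omega$. If not, multiply the weights on
$\Omega$ by $r_\rho$ and return to 1).
\end{itemize}
{\bf end}

\begin{theorem}\label{thm-frame}
The framework GSICS stops after finitely many updates of the weights, and its
output is $(\epso,\epsc)$-optimal for \eqref{constrained}.
\end{theorem}

\begin{proof}
After $k$ updates, the matrix $X$ of step 1) satisfies
\[
f^*-\epso\ \le\ f_\rho(X)\ =\ f(X)-r_\rho^k\sum_{(i,j)\in\Omega}\rho^0_{ij}|X_{ij}|.
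\]
Hence $f(X)\ge f^*-\epso$, and \eqref{upper} gives
$|X_{ij}|\le(n\bar h-f^*+\epso)/(r_\rho^k\rho^0_{ij})$ on $\Omega$. This is at most
$\epsc$ for large $k$.
\end{proof}

\subsection{The adaptive method for problem \eqref{penalized}}\label{special}

We begin with the two constants that enter the method. Of the matrices
$(\Sigma+\Diag(\rho))^{-1}$ and $nI/\tr(\Sigma+\rho)$, let $Y_\rho$ be one with
the larger value of $f_\rho$. Put $\arho:=1/(\|\Sigma\|+\|\rho\|)$, and define
$\brho\ge1/a$ by
\begin{equation}\label{beta}
(n-1)\bar h+h(\brho)=f_\rho(Y_\rho),
\end{equation}
which is possible because $f_\rho(Y_\rho)\le n\bar h$. These are the constants of
\cite[Proposition 2.6]{Lu10}, and $\arho\le1/a\le\brho$.

For $\beta\ge\arho$, let
\begin{gather*}
\cX_\beta:=\{X\in\cS^n:\ \arho I\preceq X\preceq\beta I\},\qquad
\cU:=\{U\in\cS^n:\ |U_{ij}|\le1,\ \forall i,j\},\\
\phi(X,U):=\log\det X-\langle\Sigma+\rho*U,X\rangle,\qquad
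g_\beta(U):=\max_{X\in\cX_\beta}\phi(X,U),
\end{gather*}
and consider the pair of problems
\[
({\rm P}_\beta)\quad\max_{X\in\cX_\beta}f_\rho(X),\qquad\qquad
({\rm D}_\beta)\quad\min_{U\in\cU}g_\beta(U).
\]
The primal and dual problems of \cite{Lu10} are the case $\beta=\brho$. Clearly
$f_\rho(X)\le\phi(X,U)$ for all $X\succ0$ and $U\in\cU$, which gives weak duality:
\begin{equation}\label{weak}
f_\rho(X)\le g_\beta(U),\qquad\forall X\in\cX_\beta,\ U\in\cU.
\end{equation}

We first compute the maximizer defining $g_\beta$, and see that the lower bound
$\arho$ plays no role in it.

\begin{proposition}\label{prop-formula}
Let $\beta\ge\arho$ and $U\in\cU$. Write $A:=\Sigma+\rho*U=\sum_i s_iq_iq_i^T$
with $q_1,\dots,q_n$ orthonormal. Then
\begin{equation}\label{formula}
X_\beta(U):=\sum_i\frac{q_iq_i^T}{\max\{s_i,1/\beta\}}
\end{equation}
lies in $\cX_\beta$, depends continuously on $U$, and is the unique maximizer of
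$\phi(\cdot,U)$ over the larger set $\{Y:\ 0\prec Y\preceq\beta I\}$.
\end{proposition}

\begin{proof}
Write $X=X_\beta(U)$. We have
$s_i=q_i^TAq_i\le\|\Sigma\|+|q_i|^T\rho\,|q_i|\le1/\arho$, so $X\in\cX_\beta$.
Continuity follows from $2X^{-1}=A+I/\beta+\big((A-I/\beta)^2\big)^{1/2}$.

By \eqref{formula}, the matrix $Z:=X^{-1}-A$ satisfies $Z\succeq0$ and
$ZX=\beta Z$. Let $0\prec Y\preceq\beta I$. Applying $\log t\le t-1$ to the
eigenvalues of $X^{-1/2}YX^{-1/2}$ gives
$\log\det Y-\log\det X\le\langle X^{-1},Y-X\rangle$, with equality only for $Y=X$.
Therefore
\[
\phi(Y,U)-\phi(X,U)\ \le\ \langle Z,Y-X\rangle\ =\ \langle Z,Y-\beta I\rangle\ \le\ 0,
\]
and the first inequality is strict unless $Y=X$.
\end{proof}

It follows that for $\beta=\brho$, weak duality extends to all positive definite
matrices.

\begin{proposition}\label{prop-weak}
$f_\rho(Y)\le g_\brho(U)$ for all $Y\succ0$ and $U\in\cU$.
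\end{proposition}

\begin{proof}
If $\lmax(Y)\le\brho$, then $f_\rho(Y)\le\phi(Y,U)\le g_\brho(U)$ by Proposition
\ref{prop-formula}. If $\lmax(Y)>\brho$, then $f_\rho(Y)<f_\rho(Y_\rho)$ by
\eqref{upper} and \eqref{beta}. In particular $Y_\rho$ itself falls under the
first case, so in the second case $f_\rho(Y)<f_\rho(Y_\rho)\le g_\brho(U)$.
\end{proof}

Now fix $\beta\ge\arho$ and put $W(U):=\rho*X_\beta(U)$. Since
$g_\beta(U)=\phi(X_\beta(U),U)$, the duality gap is
\begin{equation}\label{gap}
G(U):=g_\beta(U)-f_\rho(X_\beta(U))=\sum_{i,j}\big(|W(U)_{ij}|-W(U)_{ij}U_{ij}\big).
\end{equation}
For $U,V\in\cU$, the inequalities $\phi(X_\beta(U),V)\le g_\beta(V)$ and
$\phi(X_\beta(V),U)\le g_\beta(U)$ read
\begin{equation}\label{sandwich}
-\langle W(U),V-U\rangle\ \le\ g_\beta(V)-g_\beta(U)\ \le\ -\langle W(V),V-U\rangle.
\end{equation}
As $W$ is continuous, this shows that $\nabla g_\beta=-W$ on $\cU$.

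\subsubsection{Spectral projected gradient method}

We state the method of \cite{BMR} in the form used in \cite{Lu10}, writing $-W$
for the gradient. The Frobenius projection $P_\cU$ of a symmetric matrix onto
$\cU$ clips each entry to $[-1,1]$.

\bigskip
\noindent{\bf The SPG method for $({\rm D}_\beta)$ and $({\rm P}_\beta)$:}\\
The inputs are $\epso>0$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$,
$0<\amin<\amax<\infty$, an integer $M\ge1$, $U_0\in\cU$ and
$\alpha_0\in[\amin,\amax]$. For $k=0,1,\dots$:
\begin{itemize}
\item[1)] If $G(U_k)\le\epso$, stop with output $(U_k,X_\beta(U_k))$.
\item[2)] Put $d_k=P_\cU(U_k+\alpha_kW(U_k))-U_k$. Starting from $\lambda=1$,
replace $\lambda$ by any number in $[\sigma_1\lambda,\sigma_2\lambda]$ until
\begin{equation}\label{test}
g_\beta(U_k+\lambda d_k)\ \le\ \max_{\max\{0,k-M+1\}\le j\le k}g_\beta(U_j)
-\gamma\lambda\langle W(U_k),d_k\rangle.
\end{equation}
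Then put $U_{k+1}=U_k+\lambda d_k$.
\item[3)] Put $b_k=\langle U_{k+1}-U_k,W(U_k)-W(U_{k+1})\rangle$. If $b_k>0$, let
$\alpha_{k+1}$ be the point of $[\amin,\amax]$ nearest to
$\|U_{k+1}-U_k\|_F^2/b_k$. If not, let $\alpha_{k+1}=\amax$.
\end{itemize}
{\bf end}
\bigskip

All trial points lie in $\cU$ by convexity. From step 3) we need only
$\alpha_k\ge\amin$.

\begin{theorem}\label{thm-spg}
For every $\beta\ge\arho$ and $\epso>0$, each line search of the SPG method is
finite, and the method stops after finitely many iterations with $\epso$-optimal
solutions of $({\rm D}_\beta)$ and $({\rm P}_\beta)$.
\end{theorem}

\begin{proof}
Put $\kappa:=\epso/n^2$ and $\delta:=\min\{\kappa,\ \amin\kappa^2/4\}$. Consider
an iteration with $G(U_k)>\epso$, and write $p:=\langle W(U_k),d_k\rangle$.

\smallskip
\emph{One entry gives $p>\delta$.} Let $u,w,d$ be corresponding entries of $U_k$,
$W(U_k)$ and $d_k$. Since $d$ lies between $0$ and $\alpha_kw$, every term $wd$ of
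$p$ is nonnegative. By \eqref{gap}, some entry has $|w|-wu>\kappa$, and hence
$|w|>\kappa/2$. If the projection clips this entry, then $u+d={\rm sign}\,w$ and
$wd=|w|-wu>\kappa$. If it does not, then $wd=\alpha_kw^2>\amin\kappa^2/4$. In both
cases $p>\delta$.

\smallskip
\emph{Short steps are accepted.} The map $W$ is uniformly continuous on the
compact set $\cU$. So there is $\tau\in(0,1]$, independent of $k$, such that
$\|W(V)-W(U)\|_F\le(1-\gamma)\delta/(2n)$ whenever $U,V\in\cU$ and
$\|V-U\|_F\le2n\tau$. Since $\|d_k\|_F\le2n$, for $0<\lambda\le\tau$ we obtain
from \eqref{sandwich} that
\begin{equation}\label{short}
g_\beta(U_k+\lambda d_k)-g_\beta(U_k)
\le-\lambda\langle W(U_k+\lambda d_k),d_k\rangle
\le-\lambda\big(p-(1-\gamma)\delta\big)\le-\gamma\lambda p,
\end{equation}
which implies \eqref{test}. As $\sigma_2<1$, the line search is finite. The
accepted $\lambda$ is either $1$ or at least $\sigma_1$ times a rejected value, so
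$\lambda\ge\sigma_1\tau$. Thus the term subtracted in \eqref{test} is at least
$\eta:=\gamma\sigma_1\tau\delta$.

\smallskip
\emph{Counting.} We claim that every iterate generated satisfies
\[
g_\beta(U_k)\ \le\ g_\beta(U_0)-k\eta/M.
\]
This is trivial for $k=0$. If it holds up to $k$, the maximum in \eqref{test} is
at most $g_\beta(U_0)-(k-M+1)\eta/M$, and subtracting $\eta$ gives the claim for
$k+1$. But $g_\beta(U_k)\ge f_\rho(X_\beta(U_0))$ by \eqref{weak}, so
\begin{equation}\label{count}
k\ \le\ M\,G(U_0)/\eta.
\end{equation}
Hence the method stops. At that point $G(U_k)\le\epso$, and \eqref{weak} shows
that both outputs are $\epso$-optimal.
\end{proof}

\subsubsection{Adaptive spectral projected gradient method}

The adaptive method starts with a small $\beta$ and raises it only while the bound
is attained.

\bigskip
\noindent{\bf The ASPG method of \cite{Lu10}:}\\
The inputs are those of the SPG method, together with $r_\beta>1$ and an initial
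value $\beta=\beta_0\in[\arho,\brho]$.
\begin{itemize}
\item[1)] Run the SPG method on $({\rm D}_\beta)$ from $U_0$, and call its output
$(U,X)$.
\item[2)] Stop with output $(U,X)$ if $\beta=\brho$ or $\lmax(X)<\beta$.
\item[3)] Replace $U_0$ by $U$ and $\beta$ by $\min\{r_\beta\beta,\brho\}$, and
return to 1).
\end{itemize}
{\bf end}
\bigskip

We can now prove the main theorem.

\begin{theorem}\label{thm-aspg}
For every $\epso>0$, the ASPG method stops after finitely many inner iterations in
total. Its output $U$ is $\epso$-optimal for $({\rm D}_\brho)$, and its output $X$
is $\epso$-optimal for both $({\rm P}_\brho)$ and \eqref{penalized}.
\end{theorem}

\begin{proof}
Step 3) is executed at most $\lceil\log(\brho/\beta_0)/\log r_\beta\rceil$ times,
and each run of step 1) is finite by Theorem \ref{thm-spg}. On exit we have
$X=X_\beta(U)=X_\brho(U)$. Indeed, if $\beta<\brho$, then $\lmax(X)<\beta$, so
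every $s_i$ in \eqref{formula} exceeds $1/\beta>1/\brho$ and both matrices equal
$A^{-1}$. Consequently $X\in\cX_\brho$ and
$g_\brho(U)=g_\beta(U)\le f_\rho(X)+\epso$. Using Proposition \ref{prop-weak}
twice, we get
\[
f_\rho(Y)\ \le\ g_\brho(U)\ \le\ f_\rho(X)+\epso\ \le\ g_\brho(V)+\epso,
\qquad\forall\,Y\succ0,\ V\in\cU.
\]
This contains all three optimality statements.
\end{proof}

By Theorems \ref{thm-frame} and \ref{thm-aspg}, the framework GSICS with the ASPG
method in step 1) finds an $(\epso,\epsc)$-optimal solution of \eqref{constrained}
in finitely many inner iterations. The next two remarks are not used in the proofs
above.

\begin{remark}
When the weights rise from $\rho$ to $\rho'$, the warm start of \cite{Lu10} takes
some $U_0\in\cU$ and $\beta_0=\max\{\alpha_{\rho'},\lmax(X)\}$, where $X$ is the
previous output. Theorem \ref{thm-aspg} covers this choice. Raising off-diagonal
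weights changes neither $h$ nor the two candidates for $Y_\rho$, and cannot
increase the right side of \eqref{beta}. Hence
$\lmax(X)\le\brho\le\beta_{\rho'}$.
\end{remark}

\begin{remark}
An explicit count follows if one adds the usual Lipschitz step bound (compare
\cite[Lemma 3.5]{NLY}). Assume $\rho\ne0$, since otherwise $G=0$. The function
$\psi(s)=1/\max\{s,1/\beta\}$ is $\beta^2$-Lipschitz. For spectral decompositions
$A=\sum_i s_iq_iq_i^T$ and $B=\sum_j t_jv_jv_j^T$, we therefore have
\[
\|\psi(A)-\psi(B)\|_F^2=\sum_{i,j}\big(\psi(s_i)-\psi(t_j)\big)^2(q_i^Tv_j)^2
\le\beta^4\|A-B\|_F^2.
\]
So $W$ is Lipschitz with constant $L=\beta^2\max_{i,j}\rho_{ij}^2$. Entrywise
$d^2\le\alpha_kwd$, so $\|d_k\|_F^2\le\amax p$ and
$\langle W(U_k+\lambda d_k),d_k\rangle\ge(1-\lambda L\amax)p$. The conclusion of
\eqref{short} thus holds with $\tau=\min\{1,(1-\gamma)/(L\amax)\}$. For fixed data
and parameters, \eqref{count} then gives $O(\epsilon_o^{-2})$ iterations as
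$\epso\to0$.
\end{remark}

\section{Concluding remarks}\label{concl}

We have reproved the termination theorems of \cite{Lu10} for the framework GSICS
and for the SPG and ASPG methods, under the original hypothesis. Beyond linear
algebra and elementary properties of the logarithm, the proofs use only the
continuity of the matrix square root and inverse, and uniform continuity on a
compact set. They also show slightly more than was stated: Theorems \ref{thm-spg}
and \ref{thm-aspg} hold for any rule that chooses $\alpha_k\ge\amin$, with no upper
safeguard. The adaptive Nesterov method, for which \cite{Lu10} states no theorem,
has not been considered here.

\end{document}
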